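\documentclass{article}
\usepackage{amssymb,amsthm,amsmath}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\rd}{\mathrm{d}}
\newcommand{\lo}{\mathrm{O}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\regret}{\mathrm{regret}}
\newcommand{\idx}[1]{\mathbf{1}\left[#1\right]}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\argmax}{argmax}

\title{Attainable Regret Bounds and the Universality of KL-UCB+\\ for the Stochastic Bandit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle
\allowdisplaybreaks[4]

\begin{abstract}
The stochastic $K$-armed bandit problem with an arbitrary set of instances is studied.
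Matching bounds are known for particular goals such as asymptotic or minimax optimality.
We ask instead which functions of the instance and the horizon $T$ can bound the performance of some policy.
For every exponential family, with no compactness assumption, we answer this by one explicit inequality for the KL divergence.
It follows that every attainable bound is attained within a factor $\lo(K^2\log\log T)$
by a deterministic, horizon-free policy of the KL-UCB+ type.
The factor $\log\log T$ in this characterization cannot be improved.
For nonparametric models we prove a similar equivalence with fixed-sample testing,
and we show that an expected waiting time decides attainability within a factor $K$, uniformly in $T$.
This also gives a simple policy whose Bayes regret is at most $K$ times the optimum for every prior and every horizon.
\end{abstract}

\section{Overview}
The regret of every consistent bandit policy obeys an asymptotic lower bound \cite{lai}\cite{burnetas}\cite{graves}.
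Among the policies that meet it, KL-UCB+ \cite{KL_UCB}, DMED \cite{dmed} and IMED \cite{imed} share a feature that goes back to \cite{lai87}.
They compare the evidence against the arm $i$ with $\log (t/N_i(t))$ rather than $\log t$,
where $N_i(t)$ counts the pulls of this arm before the round $t$.
Honda \cite{note} analyzed the threshold $\log(t/N_i(t)^{\alpha})$ for Bernoulli rewards
through the expected time for which the optimal arm waits for its next pull.
In that bound a larger $\alpha$ lowers the main term, but raises a constant term that blows up for small gaps.
The same note warns that the waiting time is hard to control in non-compact multi-parameter models,
where even KL-UCB can have polynomial regret \cite{chk}.

Such trade-offs are unavoidable.
The asymptotic lower bound itself only says that a small regret on one instance forces a large regret on another.
The underlying question is therefore which functions of the instance and the horizon can bound the regret of a single policy.
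It has been studied for one shape of bound at a time.
Examples are simultaneous minimax and asymptotic optimality \cite{switch},
unequal guarantees for different arms \cite{pareto},
bounded regret under side information \cite{bpr}\cite{structured},
adaptation to an unknown range \cite{range},
and instance-wise bounds under a given worst-case guarantee \cite{wu}.

The closest general theories are those of the decision-estimation coefficient \cite{dec}\cite{dec2}, which concerns the minimax regret,
and the allocation-estimation coefficient \cite{aec}, which concerns the time needed to approach the asymptotic bound.
They allow very large sets of arms.
On the other hand, their upper and lower bounds differ by estimation factors of order at least $\log T$ in typical parametric models,
which is the size of the whole regret in the logarithmic regime.
To our knowledge no criterion for an arbitrary bound has been given.

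In this paper we give such criteria, and show that the form of KL-UCB+ is sufficient for every attainable bound.
Theorem~\ref{thm_main} treats all exponential families, with arbitrary relations between the arms, by an explicit inequality.
In particular, up to a factor $\lo(K^2\log\log T)$, every impossibility result has a proof that uses only $K$ instances and one horizon.
Theorem~\ref{thm_test} reduces the question for any model to tests with fixed sample sizes.
Theorem~\ref{thm_lil} shows that the factor $\log\log T$ is necessary in both results.
Theorem~\ref{thm_wait} removes this factor by a less explicit criterion based on a waiting time.
The common idea is to run an unknown good policy on a given stock of samples, and to see which arm runs out first.

These results do not determine leading constants, so they complement rather than imply the asymptotic optimality in \cite{note}.
The factors are polynomial in $K$, and we do not claim that the exponents of $K$ in Theorems~\ref{thm_main} and~\ref{thm_test} are optimal.
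We also do not consider computational cost.

\section{Problem Setting}
An {\it instance} is a tuple $\nu=(\nu_1,\dots,\nu_K)$ of $K\ge2$ distributions on $\R$ with finite means $\mu_i$.
A {\it model} $\M$ is a nonempty set of instances known to the agent. It need not be a product set.
The $l$-th pull of the arm $i$ yields $X_{i,l}\sim\nu_i$, and these rewards are independent.
A policy chooses the arm $i(t)$ at the round $t$ as a measurable function of the past observations and an independent random seed.
With $\Delta_i(\nu)=\max_j\mu_j-\mu_i$, the regret is
\[
\regret(T)=\sum_{i=1}^K\Delta_i(\nu)N_i(T+1).
\]

A {\it bound} $B$ is any family of numbers $B_j(\nu,T)\in(0,\infty]$ that is nondecreasing in $T$.
A policy {\it attains $B$ at $T$} if
\begin{align}
\E_{\nu}[N_j(T+1)]\le B_j(\nu,T)\qquad\mbox{for all $\nu\in\M$ and all arms $j$}.\label{attain}
\end{align}
We call $B$ {\it attainable at $T$} if some policy does so.
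No regularity in $\nu$ is assumed, and typically $B_j=\infty$ for an optimal arm $j$.
A target $R(\nu,T)$ for the total regret corresponds to $B_j=R/\Delta_j$.
Indeed, an expected regret at most $R$ implies \eqref{attain}, which in turn implies an expected regret at most $(K-1)R$.

Let $\rho$ be a distribution on $\R$, let $s:\R\to\R^p$ be measurable, and put
$\psi(\theta)=\log\int\e^{\ip{\theta}{s}}\rd\rho$.
We call $\M$ an {\it exponential model} if every arm of every instance has a law
$\rd P_{\theta}=\e^{\ip{\theta}{s}-\psi(\theta)}\rd\rho$ with $\psi(\theta)<\infty$.
This covers Bernoulli and Poisson rewards, as well as normal, gamma and beta rewards with both parameters unknown.
For $x\in\R^p$ define
\begin{align}
d(x,P_{\theta})
=\sup_{u\in\R^p}\left\{\ip{u}{x}-\log\int\e^{\ip{u}{s}}\rd P_{\theta}\right\}
=\psi^*(x)-\ip{\theta}{x}+\psi(\theta),\label{rate}
\end{align}
where $\psi^*$ is the convex conjugate of $\psi$.
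If $s$ has mean $x$ under a member $F$ of the family, this is the KL divergence $\KL(F,P_{\theta})$.
For Bernoulli distributions it is the binary divergence, which we denote by $\kl(x,\mu)$.

For $n\in\Z_{\ge0}^K$ and $x\in(\R^p)^K$ let $|n|=\sum_in_i$ and
$D_n(x,\nu)=\sum_in_id(x_i,\nu_i)$, where $0\cdot\infty=0$.
Our criterion is the quantity
\begin{align}
\Gamma_T(B)=\sup_{|n|<T}\;\sup_{x}\;\min_{j}\;\sup_{\nu\in\M}\;
\frac{n_j+1}{B_j(\nu,T)\,\e^{D_n(x,\nu)}}.\label{gamma}
\end{align}
Under $\nu$, samples of sizes $n$ look like $x$ with probability roughly $\e^{-D_n(x,\nu)}$.
The denominator is thus the number of pulls of the arm $j$ that $\nu$ can afford on such data.
It plays the role of the waiting time $n^{\alpha}\e^{nd}$ in \cite{note}.
The inequality $\Gamma_T(B)\le1$ says that, whatever the data are, some arm can be afforded by all instances.

Our policy uses estimators $\hat{x}_{i,l}\in\R^p$, computed from the first $l$ rewards of the arm $i$,
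such that for some integer $\kappa\ge2$
\begin{align}
\E_{\nu}\left[\e^{l\,d(\hat{x}_{i,l},\nu_i)/\kappa}\right]\le3
\qquad\mbox{for all $l\ge\kappa$ and $\nu\in\M$}.\label{est}
\end{align}
Lemma~\ref{lem_est} shows that they always exist with $\kappa$ depending only on $p$.
For $p=1$ the sample mean of $s$ works with $\kappa=2$.
Let
\[
L_t=\lceil\log_2(2+\log_2t)\rceil,\qquad m_t=4\kappa KL_t,\qquad n_i(t)=\lfloor N_i(t)/m_t\rfloor .
\]
If $n_i(t)\ge1$, let $\hat{x}_i(t)=\hat{x}_{i,2^k}$ for the integer $k$ with $2^k\le N_i(t)<2^{k+1}$.
Otherwise $\hat{x}_i(t)$ is arbitrary.
The score\footnote{By \eqref{rate} the score is the sum of a term common to all arms and an infimum of affine functions of $\hat{x}(t)$. Hence it is measurable.}
of the arm $j$ is
\begin{align}
I_j(t)=\inf_{\nu\in\M}\left\{\sum_{i=1}^Kn_i(t)\,d(\hat{x}_i(t),\nu_i)+\log\frac{B_j(\nu,t)}{n_j(t)+1}\right\}.\label{score}
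\end{align}
We refer to Algorithm~\ref{alg} as the KL-UCB+$(B)$ policy, for the reason given in Remark~\ref{rem_plus}.

\begin{algorithm}[t]
\DontPrintSemicolon
\SetKwInput{Parameter}{Parameter}
\Parameter{an exponential model $\M$ and a bound $B$.}
\For{$t=1,2,\dots$}{
Pull the arm $i(t)=\argmax_jI_j(t)$, with ties broken by the smallest index.
}
\caption{KL-UCB+$(B)$ Policy}\label{alg}
\end{algorithm}

\section{Result for Exponential Models}
Our main result is the following characterization.

\begin{theorem}\label{thm_main}
Let $\M$ be an exponential model and $B$ be a bound.
\begin{itemize}
\item[(i)] If $B$ is attainable at $T$, then $\Gamma_T(B)\le2\e K$.
The same holds if $B$ is only attainable at $T$ on each submodel with at most $K$ instances.
\item[(ii)] If $\Gamma_t(B)\le\gamma$ for all $t\le T$, where $0<\gamma<\infty$,
then KL-UCB+$(B)$ satisfies
\[
\E_{\nu}[N_j(T+1)]\le22\,\kappa KL_T\,\gamma\,B_j(\nu,T)\qquad\mbox{for all $\nu\in\M$ and all $j$}.
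\]
\end{itemize}
In particular, suppose that $B$ is attainable at every $T$, by policies that may depend on $T$.
Then the single policy KL-UCB+$(B)$ attains $120\,\kappa K^2L_TB$ at every $T$.
\end{theorem}

\begin{remark}\label{rem_plus}{\rm
Take two Bernoulli arms, and let $B_j=1$ if the arm $j$ is suboptimal and $B_j=\infty$ otherwise.
Use \eqref{score} with $m_t=1$ and the empirical means $\hat{\mu}_1>\hat{\mu}_2$.
Then the arm $2$ is pulled exactly when
\[
\min_z\left\{N_1\kl(\hat{\mu}_1,z)+N_2\kl(\hat{\mu}_2,z)\right\}<\log\frac{N_1+1}{N_2+1}.
\]
For $N_1\approx t\gg N_2$ this is approximately $N_2\kl(\hat{\mu}_2,\hat{\mu}_1)<\log(t/N_2)$,
the rule of KL-UCB+ and IMED.
Thus the term $\log N_i(t)$ in these policies is the factor $n_j+1$ in the necessary condition (i).
}\end{remark}

\begin{remark}{\rm
Up to the stated factor, a bound is attainable on $\M$ as soon as it is attainable on every $K$ instances.
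The number $K$ cannot be reduced.
If the $j$-th instance has $j$ as its only suboptimal arm, then zero regret is possible on any $K-1$ of these instances but not on all $K$.
}\end{remark}

\begin{remark}{\rm
The choice $B_j=1/\Delta_j$ gives a formula for the minimax regret of any exponential model. If
\[
V_T=\sup_{|n|<T}\;\sup_x\;\min_j\;\sup_{\nu\in\M}\;(n_j+1)\Delta_j(\nu)\,\e^{-D_n(x,\nu)},
\]
then
\[
\frac{V_T}{2\e K}\le\inf_{\mathrm{policy}}\;\sup_{\nu\in\M}\E_{\nu}[\regret(T)]\le22\,\kappa K^2L_TV_T .
\]
The order of optimization (reference, decision, instance) is that of the decision-estimation coefficient \cite{dec}.
For fixed $K$ and $p$ the two sides differ by only $\lo(\log\log T)$, so the formula is informative even for logarithmic rates.
}\end{remark}

The proof uses the following inequality \cite[Eq.~(6) and Remark~2]{gms}.
Let $\tau$ be a bounded random round such that $\{\tau=t\}$ is determined before the reward of the round $t$ is seen.
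Let $Z\in[0,1]$ be determined before the reward of the round $\tau$ is seen.
Then for any two tuples $F$ and $\nu$ of reward distributions,
\begin{align}
\kl(\E_F[Z],\E_{\nu}[Z])\le\sum_{i=1}^K\E_F[N_i(\tau)]\,\KL(F_i,\nu_i).\label{fund}
\end{align}

\begin{proof}[Proof of Theorem~\ref{thm_main}]
First we prove (i).
Fix $n$ with $|n|<T$, a point $x$, and instances $\nu^1,\dots,\nu^K\in\M$.
For any functions $f_j$ we have $\min_j\sup_{\nu}f_j(\nu)=\sup_{\nu^1,\dots,\nu^K}\min_jf_j(\nu^j)$.
Hence it suffices to show that
\begin{align}
\min_j\frac{n_j+1}{B_j(\nu^j,T)\,\e^{D_n(x,\nu^j)}}\le2\e K.\label{goal}
\end{align}
Take a policy that attains $B$ at $T$ on these $K$ instances.
Let $\tau$ be the first round in which it selects some arm $i$ for the $(n_i+1)$-th time.
Then $\tau\le|n|+1\le T$. Define
\[
Z_i=\min\left\{\frac{N_i(\tau+1)}{\max\{n_i,1\}},\,1\right\},
\]
which does not depend on the reward of the round $\tau$.
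Since $N_i(\tau)\le n_i$, we have
\begin{align}
Z_{i(\tau)}=1,\qquad N_i(\tau)\le n_iZ_i,\qquad N_i(T+1)\ge\frac{n_i+1}{2}Z_i.\label{zfacts}
\end{align}

Let $F=(F_1,\dots,F_K)$ be arbitrary distributions, not necessarily in the model.
Let $j$ maximize $\E_F[Z_j]$, and let $q$ be the maximum.
The first relation in \eqref{zfacts} gives $q\ge1/K$.
By the second relation and \eqref{fund}, every $\nu$ satisfies
\[
q\sum_in_i\KL(F_i,\nu_i)\ge\kl(q,\E_{\nu}[Z_j])\ge q\log\frac{q}{\E_{\nu}[Z_j]}-q,
\]
where we used $(1-q)\log(1-q)\ge-q$.
The factor $q$ cancels, and the third relation gives
\begin{align}
\E_{\nu}[N_j(T+1)]\ge\frac{n_j+1}{2\e K}\exp\left(-\sum_in_i\KL(F_i,\nu_i)\right).\label{lower}
\end{align}
The arm $j$ does not depend on $\nu$, so we may take $\nu=\nu^j$.
This proves \eqref{goal} with $\KL(F_i,\cdot)$ in place of $d(x_i,\cdot)$.

If $\psi^*(x_i)=\infty$ for some $i$ with $n_i>0$, then \eqref{goal} is trivial.
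Otherwise it remains to show that $d(x_i,\cdot)$ is a pointwise limit of functions $\KL(F_i,\cdot)$ for each such $i$.
Let $H(y)$ be the infimum of $\KL(G,\rho)$ over distributions $G$ under which $s$ is integrable with mean $y$.
This is a proper convex function.
Its conjugate is $\psi$ by the Gibbs variational formula,
where the supremum is approached by $\rd G\propto\e^{\ip{u}{s}}\idx{\|s\|\le r}\rd\rho$ as $r\to\infty$.
Hence $\psi^*$ is the lower semicontinuous hull of $H$.
There are therefore distributions $G_k$ with means $y_k\to x_i$ and $\KL(G_k,\rho)\to\psi^*(x_i)$.
For every $\theta$ they satisfy
\[
\KL(G_k,P_{\theta})=\KL(G_k,\rho)-\ip{\theta}{y_k}+\psi(\theta)\to d(x_i,P_{\theta}),
\]
and \eqref{goal} follows by taking the limit.

Next we prove (ii).
Fix the true instance $\nu$ and an arm $j$ with $B_j(\nu,T)<\infty$.
Write $D(t)=D_{n(t)}(\hat{x}(t),\nu)$.
Since $|n(t)|<t$, the definitions \eqref{gamma} and \eqref{score} give $\e^{-I_{i(t)}(t)}\le\gamma$ for $t\le T$.
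Thus $i(t)=j$ implies
\begin{align}
N_j(t+1)\le m_t(n_j(t)+1)\le m_T\,\gamma\,B_j(\nu,T)\,\e^{D(t)}.\label{path}
\end{align}
To bound $D(t)$ for all $t$ at once, define
\[
Y_{i,k}=\frac{2^kd(\hat{x}_{i,2^k},\nu_i)}{\kappa},\qquad
S_i=1+\sum_{k:\,2^k\ge\kappa}\frac{\e^{Y_{i,k}}}{k(k+1)},\qquad
S=\frac1K\sum_{i=1}^KS_i .
\]
We have $S\ge1$, and $\E_{\nu}[S]\le4$ by \eqref{est}.
Suppose that $n_i(t)\ge1$ and $2^k\le N_i(t)<2^{k+1}$.
Then $2^k\ge m_t/2\ge\kappa$ and $\log(k(k+1))\le2L_t$, so that
\[
n_i(t)\,d(\hat{x}_i(t),\nu_i)\le\frac{2\kappa Y_{i,k}}{m_t}\le\frac{\log S_i+2L_t}{2KL_t}.
\]
The left side is also at most the right side when $n_i(t)=0$.
Summing over $i$ and using the concavity of the logarithm, we obtain
\begin{align}
\e^{D(t)}\le\e\,S^{1/(2L_t)}\le\e\sqrt{S}.\label{dev}
\end{align}
Apply \eqref{path} to the last pull of the arm $j$ up to the round $T$, if there is one.
Since $\E_{\nu}[\sqrt{S}]\le2$, we get $\E_{\nu}[N_j(T+1)]\le2\e\,m_T\gamma B_j(\nu,T)$, and $8\e\le22$ gives (ii).
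The last claim follows by taking $\gamma=2\e K$.
\end{proof}

\begin{remark}{\rm
The proof also controls all moments.
For $r\ge1$ let $t_r$ be the first $t$ with $2L_t\ge r$.
Applying \eqref{path} and \eqref{dev} to the rounds $t\ge t_r$ gives
\[
\left(\E_{\nu}[N_j(T+1)^r]\right)^{1/r}\le t_r+4^{1/r}\e\,m_T\gamma B_j(\nu,T).
\]
Thus any guarantee in expectation can be made horizon-free, deterministic and valid for higher moments at the same time.
}\end{remark}

It remains to construct the estimators.
We use the centerpoint theorem \cite[Sect.~1.4]{matousek} and the double sampling argument for $\epsilon$-nets \cite{nets}.

\begin{lemma}\label{lem_est}
For $p=1$ the sample mean of $s$ satisfies \eqref{est} with $\kappa=2$.
For any $p$ there are estimators satisfying \eqref{est} with
$\kappa=\lceil4b\log(1+4b^{p+2})\rceil$, where $b=(p+1)(p+2)$.
\end{lemma}

\begin{proof}
If $Y\ge0$ satisfies $\Prob[Y>r]\le A\e^{-r}$ for all $r\ge0$, then $\E[\e^{Y/2}]\le1+A$.
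For $p=1$, Chernoff's inequality on each side gives this tail bound for $Y=l\,d(\hat{x}_{i,l},\nu_i)$ with $A=2$.

For general $p$ and $l\ge\kappa\ge b$, form $b$ disjoint blocks of $l'=\lfloor l/b\rfloor\ge l/(2b)$ rewards.
Let $z_1,\dots,z_b$ be the block means of $s$.
By the centerpoint theorem there is a point $\hat{x}$ such that every closed half-space containing it
contains $z_k$ for at least $b/(p+1)=p+2$ indices $k$.
These points form a compact set, and we take the lexicographically smallest one as the estimator.

Let $Y=l'd(\hat{x},\nu_i)$ and suppose that $Y>r$.
By \eqref{rate} and Chernoff's inequality, there is a closed half-space that contains $\hat{x}$
and has probability at most $\e^{-r}$ under the law of a block mean.
Draw $\lfloor\e^r/2\rfloor$ further independent block means, so that there are $M\ge\e^r/2$ points in all.
With conditional probability at least $1/2$, none of the new points lies in this half-space.
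Hence $\Prob[Y>r]\le2\Prob[\mathcal{E}]$, where $\mathcal{E}$ is the event that some closed half-space
contains at least $p+2$ of the first $b$ points and none of the others.

Half-spaces have VC dimension $p+1$, so they cut out at most $M^{p+1}$ subsets of the $M$ points.
A random permutation sends a given subset of size at least $p+2$ into the first $b$ positions
with probability at most $(b/M)^{p+2}$.
By exchangeability,
\[
\Prob[Y>r]\le2M^{p+1}(b/M)^{p+2}\le4b^{p+2}\e^{-r}.
\]
Put $g=\log(1+4b^{p+2})\ge1$.
Since $l\,d(\hat{x},\nu_i)/\kappa\le Y/(2g)$, Jensen's inequality bounds the left side of \eqref{est} by
$(\E[\e^{Y/2}])^{1/g}\le\e$.
\end{proof}

\section{Result for General Models}
Now let $\M$ be any model.
We call $B$ {\it testable} if for every $n\in\Z_{\ge0}^K$ there is a possibly randomized rule $J_n$,
which maps $n_i$ rewards of each arm $i$ to one arm, such that
\begin{align}
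\Prob_{\nu}[J_n=j]\le\frac{B_j(\nu,|n|+1)}{n_j+1}\qquad\mbox{for all $\nu\in\M$ and all $j$}.\label{test}
\end{align}
This is a classical testing problem with no sequential sampling.

\begin{theorem}\label{thm_test}
If $B$ is attainable at every $T$, by policies that may depend on $T$, then $B$ is testable.
If $B$ is testable, then a single policy attains $44K^3L_TB$ at every $T$.
\end{theorem}

\begin{remark}{\rm
In particular, knowledge of the horizon is worth at most a factor $\lo(K^3\log\log T)$ in any model.
The usual doubling tricks are tuned to one growth rate, such as $\sqrt{T}$ or $\log T$ \cite{doubling},
whereas this conversion applies to all instances and growth rates at once.
}\end{remark}

\begin{proof}
Take a policy that attains $B$ at $T=|n|+1$.
Run it on the given rewards until it asks for one that is not available, and let $J_n$ be the requested arm.
This happens by the round $T$, and $J_n=j$ implies $N_j(T+1)\ge n_j+1$.
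Markov's inequality gives \eqref{test}.

For the converse we define the action at the round $t$.
Let $g=L_t$ and $m=K^2g$.
Let $n_i$ be the largest number of the form $2^k-1$, $k\ge0$, with $mn_i\le N_i(t)$.
Split the first $mn_i$ rewards of each arm $i$ into $m$ consecutive blocks of size $n_i$.
For $l=1,\dots,m$, apply $J_n$ to the $l$-th blocks of all arms,
using independent seeds drawn once for each triple $(g,n,l)$.
Pull an arm that receives at least $Kg$ of these $m$ votes.

Fix $\nu$ and $j$ with $B_j(\nu,T)<\infty$, and put $y_n=(n_j+1)/B_j(\nu,|n|+1)$.
For fixed $(g,n)$ let $\mathcal{E}_{g,n}$ be the event that the arm $j$ receives at least $Kg$ votes.
This event is defined by the array $(X_{i,l})$ and the seeds, whether or not the policy uses $(g,n)$.
The votes are independent, so \eqref{test} gives
\[
y_n^{Kg}\,\Prob_{\nu}[\mathcal{E}_{g,n}]\le\binom{K^2g}{Kg}\le(\e K)^{Kg}.
\]
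Every $n$ used together with $g$ belongs to
$\mathcal{N}_g=\{2^k-1:0\le k<2^g\}^K$, which has $2^{Kg}$ elements.
Therefore
\[
S=\sum_{g=1}^{\infty}\sum_{n\in\mathcal{N}_g}\left(\frac{y_n}{4\e K}\right)^{Kg}\idx{\mathcal{E}_{g,n}}
\]
satisfies $\E_{\nu}[S]\le\sum_g2^{-Kg}\le1$.
If $i(t)=j$ for some $t\le T$, then the corresponding $n$ satisfies $y_n\le4\e K(1+S)$ and $|n|+1\le T$.
By the maximality of $n_j$,
\[
N_j(t+1)\le m(2n_j+1)\le8\e K^3L_T(1+S)B_j(\nu,T).
\]
We complete the proof by applying this to the last pull of the arm $j$ and taking the expectation.
\end{proof}

The factor $\log\log T$ is already necessary when the optimal mean is known, as in \cite{bpr}.
The proof below adapts Farrell's lower bound for sequential tests \cite{farrell}, in the form with disjoint scales used in \cite{chenli}.

\begin{theorem}\label{thm_lil}
Let $\M$ consist of the two-armed Bernoulli instances whose larger mean is $1/2$ and whose gap is in $(0,1/4]$.
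Let $B_j=1/\Delta_j^2$.
Then $\Gamma_T(B)\le1$ for all $T$, and $B$ is testable.
However, for all sufficiently large $T$, no policy attains $\frac{1}{17}(\log\log T)B$ at $T$.
\end{theorem}

\begin{proof}
Let $\nu$ and $\nu'$ have means $(1/2-\Delta,1/2)$ and $(1/2,1/2-\Delta')$.
Pinsker's inequality gives $D_n(x,\nu)+D_n(x,\nu')\ge n_1\Delta^2+n_2(\Delta')^2$.
Since $(n_1+1)\Delta^2\le\e^{n_1\Delta^2}$, and similarly for the arm $2$, we have
\[
(n_1+1)\Delta^2\e^{-D_n(x,\nu)}\cdot(n_2+1)(\Delta')^2\e^{-D_n(x,\nu')}\le1 .
\]
One of the two factors is at most $1$, so $\Gamma_T(B)\le1$.
For testability let $J_n$ maximize $n_i^{-1/2}\sum_{l\le n_i}(X_{i,l}-1/2)$, which is read as $0$ if $n_i=0$.
Hoeffding's inequality gives $\Prob_{\nu}[J_n=1]\le\e^{-n_1\Delta^2}$, and similarly for $\nu'$.
This implies \eqref{test}.

Now suppose that a policy attains $cB$ at $T$, where $c\ge1$.
Let $\Prob_0$ be the law under which both means are $1/2$.
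By symmetry we may assume that $N=N_1(T+1)$ satisfies $\Prob_0[N\ge T/2]\ge1/2$.
For $1\le k\le k_0=\lfloor\log T/\log(1024c)\rfloor$ let $t_k=(1024c)^k\le T$,
and let $\Prob_k$ be the law for the means $(1/2-t_k^{-1/2},1/2)$.
The events
\[
\mathcal{A}_k=\{t_k/128<N\le8ct_k\}
\]
are disjoint.

The event $\{N\le t_k/128\}$ depends on the arm $1$ only through its first $\lfloor t_k/128\rfloor$ rewards.
Since $\kl(1/2-t_k^{-1/2},1/2)\le4/t_k$, Pinsker's inequality gives
$\Prob_k[N\le t_k/128]\le1/2+1/8$.
Markov's inequality gives $\Prob_k[N>8ct_k]\le1/8$.
Hence $\Prob_k[\mathcal{A}_k]\ge1/4$, and \eqref{fund} yields
\[
4c\ge\kl(\Prob_k[\mathcal{A}_k],\Prob_0[\mathcal{A}_k])\ge\frac14\log\frac{1}{\Prob_0[\mathcal{A}_k]}-\log2 .
\]
Thus $\Prob_0[\mathcal{A}_k]\ge\e^{-16c}/16$, and summing over $k$ gives $k_0\le16\,\e^{16c}$.
This is false for $c=\frac{1}{17}\log\log T$ and large $T$.
\end{proof}

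The loss arises because \eqref{gamma} and \eqref{test} examine each sample size separately,
whereas a policy accumulates its errors over all sample sizes.
A waiting time accounts for this accumulation.

Let an unobserved random element $\omega$ with a known law determine the instance
and integrable costs $c_j(t)\ge0$ that are nonincreasing in $t$.
Let $a_j(t)$ be the posterior expectation of $c_j(t)$ given the history before the round $t$.
In each round the {\it waiting-time policy} draws for every arm $j$ an independent exponential time with mean $a_j(t)$.
It pulls the arm with the shortest time, with ties broken by the smallest index.
The expected wait in the round $t$ and its total are
\[
h(t)=\left(\sum_{j=1}^K\frac{1}{a_j(t)}\right)^{-1},\qquad W_T=\sum_{t=1}^T\E[h(t)],
\]
where $h(t)=0$ if some $a_j(t)$ is zero.

For a bound $B$, let $w$ be a distribution on finitely many triples $\omega=(k,\nu,T)$ with $\nu\in\M$ and $B_k(\nu,T)<\infty$.
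The triple $\omega$ determines the instance $\nu$ and the costs
$c_j(t)=\idx{j=k,\,t\le T}/B_k(\nu,T)$.
Let $W(w)$ be the resulting value of $W_{\infty}$, and let $W^*(B)=\sup_wW(w)$.

\begin{theorem}\label{thm_wait}
\begin{itemize}
\item[(i)] For every $T$, the expected cost $\E[\sum_{t=1}^Tc_{i(t)}(t)]$
equals $KW_T$ for the waiting-time policy, and it is at least $W_T$ for every policy.
\item[(ii)] If all reward distributions in $\M$ have densities with respect to one $\sigma$-finite measure, then every bound $B$ satisfies
\[
W^*(B)\le\inf_{\mathrm{policy}}\;\sup_{j,\nu,T}\frac{\E_{\nu}[N_j(T+1)]}{B_j(\nu,T)}\le KW^*(B).
\]
\end{itemize}
\end{theorem}

\begin{remark}{\rm
Take $c_j(t)=\Delta_j$ in (i).
The policy then pulls each arm with probability inversely proportional to its posterior expected gap,
which is a parameter-free relative of the rule in \cite{abe}.
For every prior with integrable gaps, possibly correlated across the arms,
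its Bayes regret is at most $K$ times the optimum at every horizon.
Comparisons of this kind were initiated in \cite{guha} for the number of suboptimal pulls.
For that cost and independent arms, Thompson sampling is within a factor $2$ of the optimum \cite{sellke}.
The idea of spending equally on all options is familiar from competitive analysis, see for example \cite{priced}.
}\end{remark}

\begin{proof}
First we prove (i).
The probability $p_j(t)$ with which the waiting-time policy pulls the arm $j$ satisfies
\begin{align}
p_j(t)a_j(t)=h(t)\qquad\mbox{for every $j$}.\label{balance}
\end{align}
Summing over $j$ and $t$ shows that its expected cost is $KW_T$.

Let $\pi$ be any other policy, with an independent seed $U$.
Run it on the same array $(X_{i,l})$, and let $i'(t)$ be its arm at the round $t$.
Let $\sigma(t)$ be the first round in which $\pi$ asks for a reward that the waiting-time policy has not seen before the round $t$.
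Only $t-1$ rewards have been seen, so $\sigma(t)\le t$.
The arm $J(t)=i'(\sigma(t))$ is a function of $U$ and the history of the waiting-time policy.
The requested reward is $X_{J(t),N_{J(t)}(t)+1}$.

The sequence $\sigma(t)$ is nondecreasing, and $\sigma(t+1)>\sigma(t)$ whenever $i(t)=J(t)$.
Since the costs are nonnegative and nonincreasing in time,
\[
\sum_{t=1}^T\idx{i(t)=J(t)}c_{J(t)}(t)
\le\sum_{t=1}^T\idx{i(t)=J(t)}c_{i'(\sigma(t))}(\sigma(t))
\le\sum_{t=1}^Tc_{i'(t)}(t).
\]
Condition on $U$ and the history of the waiting-time policy before the round $t$.
Then $J(t)$ is fixed, $\omega$ has its posterior law, and $i(t)$ is independent of $\omega$.
By \eqref{balance} the $t$-th term on the left has conditional expectation $h(t)$.
This proves (i).

Next we prove (ii).
For $\omega=(k,\nu,T)$ write $f_{\omega}(\pi)=\E_{\nu}[N_k(T+1)]/B_k(\nu,T)$ under the policy $\pi$.
The expected total cost of $\pi$ under $w$ is $\sum_{\omega}w(\omega)f_{\omega}(\pi)$,
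so the lower bound follows from (i).

For the upper bound fix a finite set $\Omega$ of triples and $0<\delta<1/|\Omega|$.
Let $\Sigma$ be the set of distributions on $\Omega$ whose weights are all at least $\delta$.
Let $\pi_w$ be the waiting-time policy for $w\in\Sigma$, and put $f(w)=(f_{\omega}(\pi_w))_{\omega\in\Omega}$.
For each history of positive likelihood, $a_j(t)$ is continuous in $w$, and whether it vanishes does not depend on $w$.
Hence $p_j(t)$ is continuous in $w$, and so is $f(w)$ by dominated convergence.

By Brouwer's theorem, the map that sends $w$ to the Euclidean projection of $w+f(w)$ onto $\Sigma$ has a fixed point $w$.
At this point every $v\in\Sigma$ satisfies
\[
\ip{v}{f(w)}\le\ip{w}{f(w)}=KW(w)\le KW^*(B).
\]
Taking $v$ to be the vertices of $\Sigma$, we obtain
$f_{\omega}(\pi_w)\le KW^*(B)/(1-|\Omega|\delta)$ for all $\omega\in\Omega$.

Finally we pass to all triples by compactness.
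Let $\lambda$ be the dominating measure.
Represent a policy by the products
$\pi_{i_1\dots i_t}(r_1,\dots,r_{t-1})\in[0,1]$ of its choice probabilities along the arms $i_1,\dots,i_t$ and rewards $r_1,\dots,r_{t-1}$.
These satisfy $\sum_{i_t}\pi_{i_1\dots i_t}=\pi_{i_1\dots i_{t-1}}$ almost everywhere, with $\pi_{\emptyset}=1$.
Conversely, any such family defines a policy by taking ratios.
These families form a compact set in the product of the weak* topologies of the spaces $L^{\infty}(\lambda^{t-1})$.
Each $f_{\omega}$ is continuous, because it is a finite sum of integrals against product densities.
We have shown that the closed sets $\{f_{\omega}\le KW^*(B)+\epsilon\}$, over all $\omega$ and $\epsilon>0$, have the finite intersection property.
A policy in their intersection completes the proof.
\end{proof}

\begin{remark}{\rm
The factor $K$ in (ii) is exact.
Take one instance, $B_j(\nu,1)=1/K$ for all $j$, and $B_j(\nu,T)=\infty$ for $T>1$.
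Then the middle term in (ii) is $1$, whereas $W^*(B)=1/K$.
}\end{remark}

\end{document}
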